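# WEIGHTED ANALYTIC CENTERS AND AN ITERATION BOUND IN TERMS OF THE OPTIMAL BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

The iteration bound of an interior point method depends on the parameter of a barrier that the method must be able to evaluate. We show that over symmetric cones, and more generally over hyperbolicity cones, the mere existence of a good barrier suffices, at a polynomial price. Let the cone have rank or degree $r$, and suppose that the primal feasible region admits some self-concordant barrier with parameter $\nu$. From a strictly feasible primal-dual pair in a wide neighborhood of the central path, our method reduces the duality gap by a factor $\epsilon$ in an expected number of $O(\nu^{5/2}\ln^4 r\,\ln(r/\epsilon))$ Newton steps, in exact real arithmetic. It is given neither the barrier nor $\nu$, and the bound does not depend on the dimension. For semidefinite programming the method is deterministic. It works by moving between weighted analytic centers whose weights it learns along the way.

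AMS (MOS) Subject classification: primary 90C25, 90C51; secondary 90C22, 90C60

Key words and phrases: Symmetric cones, hyperbolic programming, weighted analytic centers, target map, optimal barrier parameter, interior point methods.

## Contents

1. Introduction
2. A Variational Analysis of Weights and Barriers
3. Adaptive Weights in the Target Framework
4. Proof of Lemma 3.1
5. Proof of Lemma 3.2
6. Proof of Lemma 3.3

References

## 1 Introduction

A convex set with a self-concordant barrier of parameter $\nu$ can be optimized over in $O(\sqrt\nu\,\ln(1/\epsilon))$ Newton steps, provided that the derivatives of the barrier are available [15]. The smallest admissible $\nu$ depends only on the shape of the set. A solver, however, receives a description of the set, such as a linear matrix inequality of order $r$, and builds its barrier from that description. The resulting parameter is $r$. It can be exponentially larger than $\nu$, and a poor description can in fact slow down path following [5].

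Weighted analytic centers are the traditional remedy. In linear programming they are parametrized by the target map, which identifies the primal-dual strictly feasible domain with a cone of weights called $V$-space [10]. Tunçel [22] and Hauser [8] extended this framework to symmetric cones. Hauser showed that, for each fixed point of the central path, the Nesterov–Todd direction [16] is the Newton direction of such a map. Chua [2] gave another extension for semidefinite programming.

These constructions supply a large family of paths and raise the question of how much can be gained by choosing well among them. The strongest answer we know replaces $r$ by the dimension $m$ of the feasible region, up to logarithmic factors. It is due to Lee–Sidford [11] for linear programming and to Song–Zhang [20] for semidefinite programming. The optimal parameter is always at most $m$ [12], and it equals $m$ for polytopes. For curved sets it can be far smaller: an ellipsoid of any dimension has $\nu=1$.

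In this paper we show that adaptively chosen weights compete with *every* barrier of the feasible region, up to a polynomial in its parameter and logarithmic factors.

We work in the following setting. Let $E$ be a Euclidean space, and let $p$ be a hyperbolic polynomial of degree $r\ge2$ on $E$. Let $K$ be its open hyperbolicity cone. We assume that $p>0$ on $K$ and that $\bar K$ is pointed, and we put $F=-\ln p$, see [7]. Every symmetric cone is of this form, with $p$ the determinant and $r$ the rank. A recent preprint [18] shows that the class is not exhausted by linear matrix inequalities. Let $K^\sharp$ be the open dual cone. Given a subspace $L$ of dimension $m$ and points $x_0\in K$, $s_0\in K^\sharp$, we consider

$$
(P)\ \ \inf\{\langle x;s_0\rangle: x\in(L+x_0)\cap\bar K\},\qquad
(D)\ \ \inf\{\langle x_0;s\rangle: s\in(L^\perp+s_0)\cap\bar K^\sharp\},
\tag{1.1}
$$

and we write $\mathcal P=(L+x_0)\cap K$. To measure the centrality of the starting pair, we assume that a number $\mu_0>0$ is given with

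$$
s_0+\mu_0F'(x_0)\in\bar K^\sharp,\qquad\text{and we put}\qquad A_0=r+\langle x_0;s_0\rangle/\mu_0. \tag{1.2}
$$

Then $A_0\ge2r$. For a symmetric cone one can take for $\mu_0$ the smallest eigenvalue of the $V$-space image of $(x_0,s_0)$, so that $A_0=O(r)$ in the usual wide neighborhoods.

Our main result is Theorem 3.5. It shows that if $\mathcal P$ admits a self-concordant barrier with parameter $\nu$, then the duality gap can be reduced by a factor $\epsilon$ in an expected number of

$$
O\big(\nu^{5/2}(\ln^5A_0+\ln^4r\,\ln(1/\epsilon))\big) \tag{1.3}
$$

Newton steps, without knowledge of the barrier or of $\nu$. It is enough that a sufficiently close inner approximation of $\mathcal P$ have such a barrier.

We count steps in exact real arithmetic. A step solves one positive definite linear system on $L$ and computes a bounded number of extreme eigenvalues. Its data are Taylor coefficients, of order at most $k=O(\ln A_0)$, of $F'$ and $F''$ along a bounded number of lines. Given an arithmetic program for $F'$ and $F''$, truncated power series arithmetic produces them at $O(k^2)$ times the cost. The deterministic variant also uses a matrix exponential.

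Two examples illustrate the hypothesis.

*Sums of norms.* The cone $\{t>\|z_1\|+\dots+\|z_d\|\}$ is the hyperbolicity cone of $\prod(t\pm\|z_1\|\pm\dots\pm\|z_d\|)$, a polynomial of degree $r=2^d$, cf. [17]. It is also a projection of a set described by $d$ Lorentz cones and one inequality. Partial minimization of the barrier [14] shows that all its slices have $\nu\le2d+1$. For a well-centered start, (1.3) is polynomial in $d$ in every dimension, although the method is never told about the lifted description.

*Uniformly curved sets.* Suppose that $\mathcal P$ is a sublevel set of a function that is strongly convex and smooth, with condition number $\kappa$ in some unknown Euclidean norm. Then (1.3) holds with $\nu=4\kappa$, see Section 2.

The bound (1.3) improves on both the classical $\sqrt r$ bound and the $\sqrt m$ bound of [20] when $\nu^{5/2}\ln^4r$ is small compared to $\sqrt{\min\{m,r\}}$. We know of no earlier bound that is independent of $m$ and polylogarithmic in $r$ and $1/\epsilon$ under a hypothesis on the shape of $\mathcal P$ alone. We do not reach the exponent $1/2$ that is available when the barrier is known, and we do not claim that $5/2$ is optimal.

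The link to $V$-space is as follows. The method keeps a reference point $x$ and takes regularized primal Newton steps for $\langle y;s_0\rangle/\mu+F(y)+\omega G_x(y)$. In the semidefinite case $G_x(y)=\operatorname{tr}(xy^{-1})^k$. The minimizer $y$ then has a dual feasible partner $s$ with

$$
y^{1/2}sy^{1/2}=\mu\big(I+\omega k\,(y^{-1/2}xy^{-1/2})^k\big).
$$

The left-hand side is the basic target map of [8, Section 1]. Thus $y$ is a weighted analytic center, with extra weight wherever $y$ is small compared to $x$.

Two things can interrupt progress: a step can be much longer than the current weights predict, or the iterate can move far away from $x$. We then change the weights or the reference point respectively. The unknown barrier appears only in the analysis, where it bounds the number of both kinds of events.

Several ingredients have antecedents. Newton's method in maximum-norm trust regions is used in [4]. The alternative of either making progress or improving a preconditioner appears in [6, 23], and that of either making progress or rescaling appears in [3]. Our deterministic weight rule is the matrix multiplicative weights update [1]. The use of uniform convexity to bound the length of a martingale goes back to Pisier [19].

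## 2 A Variational Analysis of Weights and Barriers

We first recall some standard facts, see [7]. For $x\in K$ and $h\in E$, the roots $\lambda_1(h;x),\dots,\lambda_r(h;x)$ of $\lambda\mapsto p(\lambda x-h)$ are real. We write $y\succeq z$ for $y-z\in\bar K$. Then $h\succeq ax$ if and only if all $\lambda_i(h;x)\ge a$, and

$$
|h|_x:=\max_i|\lambda_i(h;x)|=\min\{t:-tx\preceq h\preceq tx\}
$$

is a norm. If $y\succeq ax$ with $a>0$, then $|h|_y\le|h|_x/a$. Moreover, for $y\in K$ and $j\ge1$,

$$
F(y)-F(x)=-\sum_i\ln\lambda_i(y;x),\qquad F^{(j)}(x)[h,\dots,h]=(-1)^j(j-1)!\sum_i\lambda_i(h;x)^j. \tag{2.1}
$$

Fix an integer $k\ge4$ and define

$$
G_x(y)=\sum_i\lambda_i(y;x)^{-k}\qquad(x,y\in K).
$$

This is $(-1)^kk$ times the coefficient of $t^k$ in the Taylor expansion of $F(y+tx)$.

**Lemma 2.1.** *For $x,y\in K$ and $h\in E$,*

$$
0\le G_x''(y)[h,h]\le2k^2|h|_y^2\,G_x(y),\qquad |G_x'''(y)[h,h,h]|\le k^2|h|_y\,G_x''(y)[h,h].
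$$

*Proof.* We use the Helton–Vinnikov theorem [9, 13]: a homogeneous polynomial of degree $r$ in three variables that is hyperbolic with respect to $(1,0,0)$, and equals one there, has the form $\det(aI+bY+cH)$ with real symmetric $r\times r$ matrices $Y,H$.

Apply it to $p(ax+by+ch)/p(x)$. Then $Y$ is positive definite and $G_x(y+th)=\operatorname{tr}(Y+tH)^{-k}$. Put $W=Y^{-1}$ and $B=W^{1/2}HW^{1/2}$, so that the spectral norm $\|B\|$ equals $|h|_y$. Differentiation gives

$$
G_x''[h,h]=k\sum_{a+b=k}\operatorname{tr}(W^aBW^bB),\qquad
G_x'''[h,h,h]=-2k\sum_{a+b+c=k}\operatorname{tr}(W^aBW^bBW^cB),
$$

with sums over nonnegative integers.

Let $N=\operatorname{tr}(W^kB^2)$, so that $N\le\|B\|^2G_x(y)$. For real $a,b\ge0$ with $a+b=k$, the arithmetic-geometric mean inequality in an eigenbasis of $W$ yields

$$
0\le\operatorname{tr}(W^aBW^bB)=\sum_{i,j}w_i^aw_j^bB_{ij}^2\le N. \tag{2.2}
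$$

The two terms with $ab=0$ equal $N$. Hence $2kN\le G_x''[h,h]\le k(k+1)N$, which proves the first claim.

In a term of the triple sum we may assume, by cyclicity, that $a$ is the largest exponent. Then $b,c\le k/2$, and the term equals

$$
\operatorname{tr}\big((W^{k/2-b}BW^b)\,B\,(W^cBW^{k/2-c})\big).
$$

By (2.2), both outer factors have Frobenius norm at most $\sqrt N$. There are $(k+1)(k+2)/2\le k^2$ terms, so $|G_x'''[h,h,h]|\le k^2\|B\|\cdot2kN$. □

**Corollary 2.2.** *Let $f$ be a linear function plus a nonnegative combination of $F$ and $G_x$, and let $\delta=1/(32k^2)$. If $y\succeq x/8$ and $|h|_x\le\delta$, then $y+h\in K$ and*

$$
\tfrac14f''(y)[h,h]\le f(y+h)-f(y)-f'(y)[h]\le f''(y)[h,h]. \tag{2.3}
$$

*Proof.* We have $|h|_y\le1/(4k^2)$, and hence $|h|_{y+th}\le1/(2k^2)$ for $t\in[0,1]$. By (2.1) and Lemma 2.1, the function $u(t)=f''(y+th)[h,h]$ satisfies $|u'|\le u/2$. Thus $u(0)/2\le u(t)\le2u(0)$, and Taylor's formula gives (2.3). □

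We now turn to the unknown barrier. Only two of its properties are needed.

**Definition 2.3.** Let $\nu\ge1$. A *$\nu$-potential* is a $C^2$ function $\Psi$ on a relatively open convex set $Q\subseteq\mathcal P$ such that

$$
\Psi''(y)[h,h]\ge|h|_y^2,\qquad\Psi'(y)[z-y]\le\nu\qquad(y,z\in Q,\ h\in L). \tag{2.4}
$$

It *covers* a point $u\in K$ if $Q\supseteq\{y\in\mathcal P:y\succeq u\}$.

Every $\nu$-self-concordant barrier for $Q$ is a $\nu$-potential. The first inequality holds because Dikin ellipsoids lie in $Q$, and the second is the semiboundedness property of barriers [14, 15]. A potential with $Q=\mathcal P$ covers every point. Covering $\eta x_0$, where $0<\eta<1$, means that $Q$ contains $\eta x_0+(1-\eta)\bar{\mathcal P}$.

For the second example of Section 1, let $\mathcal P=\{c<1\}$, where $c$ is a $C^2$ function on $L+x_0$ with $\|h\|^2\le c''[h,h]\le\kappa\|h\|^2$. Put $\Psi=-4\kappa\ln(1-c)$. If $\Psi''(y)[h,h]\le1$, then $c(y\pm h)\le c(y)+\frac58(1-c(y))<1$, so $|h|_y\le1$. Convexity of $c$ gives the second inequality in (2.4) with $\nu=4\kappa$.

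For $y,z\in Q$ and $t\in[0,1)$, the second inequality in (2.4) implies

$$
\frac{d}{dt}\Psi(y+t(z-y))\le\frac\nu{1-t},\qquad\Psi(y+t(z-y))\le\Psi(y)+\nu\ln\frac1{1-t}. \tag{2.5}
$$

**Lemma 2.4.** *Let $x\in\mathcal P$, let a $\nu$-potential cover $x/16$, and let $0<\xi\le1/10$. Consider a walk $v_0=0$, $v_{j+1}=v_j\pm d_j$ with independent fair signs. The step $d_j\in L$ and the decision to continue may depend on the past. If $|d_j|_x=\xi$ and $|v_j|_x\le1/2$ whenever a step is taken, then the expected number of steps is at most $16\nu/\xi^2$.*

*Proof.* All points $u=x+v_j+td_j$ with $|t|\le1$ satisfy $|u-x|_x\le3/5$. Hence $u\in Q$ and $|d_j|_u\ge\xi/2$. By (2.4), each step increases $\Psi(x+v_j)$ by at least $\xi^2/8$ in conditional expectation.

On the other hand, $x+\frac32v_j\succeq x/10$ lies in $Q$ for every $j$. By (2.5), $\Psi(x+v_j)\le\Psi(x)+\nu\ln3\le\Psi(x)+2\nu$. The number $\tau$ of steps therefore satisfies $\mathbb E[\min\{\tau,n\}]\,\xi^2/8\le2\nu$ for all $n$. □

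**Lemma 2.5.** *Let $x,y\in\mathcal P$, let the $\nu$-potential $\Psi$ cover $x/16$, and let $\hat\nu\ge\nu$.*

*i) If $y\succeq x/8$, then $\Psi(y)\le\Psi(x)+3\nu$.*

*ii) If $y\succeq x/8$ and $|y-x|_x>32\hat\nu$, then $\Psi\big(x+\frac1{4\hat\nu}(y-x)\big)\le\Psi(x)-1$.*

*iii) If $y\in Q$ and $y\preceq Rx$, then $\Psi(y)\ge\Psi(x)-\nu\ln(2R+1)$.*

*Proof.* i) The point $z=x+\frac{15}{14}(y-x)$ satisfies $z\succeq x/16$. Apply (2.5) to the segment from $x$ to $z$, and note that $\ln15<3$.

ii) Let $d=y-x$, $a=1/(32\hat\nu)$ and $\psi(t)=\Psi(x+td)$. Since $d\succeq-x$, some eigenvalue $\lambda=\lambda_i(d;x)$ exceeds $1/a$. Then $\lambda/(1+t\lambda)$ is an eigenvalue of $d$ relative to $x+td$, so $\psi''(t)\ge(t+a)^{-2}$. By (2.5), $\psi'(1/2)\le2\nu$. For $t\le1/2$ it follows that

$$
\psi'(t)\le2\nu+\frac1{1/2+a}-\frac1{t+a}\le4\nu-\frac1{t+a}.
$$

The integral of the right-hand side over $[0,1/(4\hat\nu)]$ is at most $1-\ln9<-1$.

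iii) The point $z=x+(x-y)/(2R)$ satisfies $z\succeq x/2$, and $x=y+\frac{2R}{2R+1}(z-y)$. Apply (2.5). □

## 3 Adaptive Weights in the Target Framework

For $\mu>0$, let $x_\mu$ minimize $\phi(y)=\langle y;s_0\rangle/\mu+F(y)$ on $\mathcal P$, and let $s_\mu=-\mu F'(x_\mu)\in L^\perp+s_0$. By (2.1),

$$
g(y):=\phi(y)-\phi(x_\mu)=\sum_i\big(\lambda_i-1-\ln\lambda_i\big),\qquad\lambda_i=\lambda_i(y;x_\mu). \tag{3.1}
$$

We call $y$ *$\mu$-central* if $g(y)\le1/64$. In that case $x_\mu/2\preceq y\preceq2x_\mu$.

Our basic task is to compute a $\mu$-central point, given $\bar x\in\mathcal P$ and $A\ge2$ with

$$
x_\mu/A\preceq\bar x\preceq Ax_\mu. \tag{3.2}
$$

Each summand in (3.1) is nonnegative and at least $\lambda_i/2-1$. Therefore

$$
g(\bar x)\le rA,\qquad\text{and}\qquad g(y)\le2rA\ \Rightarrow\ y\preceq5rA^2\bar x. \tag{3.3}
$$

The method uses a positive integer $\hat\nu$ as a guess for $\nu$, together with the constants

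$$
k=\lceil\log_2(64rA^2)\rceil,\quad\delta=\frac1{32k^2},\quad\rho=2^{10}k^2\hat\nu,\quad\Lambda=32\hat\nu,\quad\sigma=\frac\delta{2\Lambda\sqrt\rho}. \tag{3.4}
$$

**The weights.** For a reference point $x\in\mathcal P$ we maintain a quadratic form $M$ on $L$ with

$$
0\le M[h]\le|h|_x^2. \tag{3.5}
$$

When we meet a vector $h\in L$ with $M[h]<|h|_x^2/\rho$, we may perform a *correction* with $h$. Either of the following rules can be used.

*Rule R (any hyperbolicity cone).* Let $U(v)=G_x(x+v)+G_x(x-v)$. Maintain $v\in L$, initially zero, and put

$$
M[h]=\frac{U''(v)[h,h]}{8k^2U(v)}.
$$

A correction replaces $v$ by $v\pm\delta h/|h|_x$ with a fair random sign. If then $U(v)>2^k$, it resets $v$ to zero. Since $U(v)\le2^k$ implies $|v|_x\le1/2$, Lemma 2.1 gives (3.5).

*Rule S (positive definite matrices, $p=\det$).* Write $H=x^{-1/2}hx^{-1/2}$, so that $\|H\|=|h|_x$. Maintain a symmetric matrix $Z$, initially zero, and put

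$$
M[h]=\operatorname{tr}(e^ZH^2)/\operatorname{tr}e^Z.
$$

A correction adds $H^2/\|H\|^2$ to $Z$.

**Lemma 3.1.** *Let a $\nu$-potential cover $x/16$, and let $\hat\nu\ge\nu$. However the vectors $h$ are chosen on the basis of the past, Rule R performs at most $32\nu/\delta^2$ corrections in expectation, and Rule S performs fewer than $\rho$.*

Section 4 contains the proof. If Rule S is continued until no correction is possible, it yields a point $w$ of $V$-space with trace one such that

$$
\operatorname{tr}(wH^2)\le\|H\|^2\le\rho\operatorname{tr}(wH^2)\qquad(h\in L).
$$

Our method does not search for such a point. It corrects the weights only along its own Newton directions.

**Procedure LOCAL$(x,\Gamma)$.** Let $f=\phi+\omega G_x$ with $\omega=\Gamma/(8r4^k)$. Initialize the weights, and set $y=x$ and $\Delta=\sigma\Gamma/8$. In each *Newton step*, compute the minimizer $h\in L$ of

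$$
q(h)=f'(y)[h]+f''(y)[h,h]+\frac{\rho\Delta}{\delta^2}M[h], \tag{3.6}
$$

and carry out the first of the following actions that applies.

(a) Suppose that $q(h)>-\Delta$. If $\Delta\le2^{-7k-7}\sigma\Gamma$, return $y$ as a *success*. Otherwise halve $\Delta$.

(b) Suppose that $|h|_x>\delta$ and $M[h]<|h|_x^2/\rho$. Perform a correction with $h$.

(c) Replace $y$ by $y+\min\{1,\delta/|h|_x\}\,h$. If now $|y-x|_x>\Lambda$, return $y$ as an *escape*.

**Lemma 3.2.** *Let $g(x)\le5\Gamma/4$. Then LOCAL takes $O(\hat\nu^{3/2}k^4)$ steps of types (a) and (c), and all its iterates satisfy*

$$
y\succeq x/8,\qquad g(y)\le g(x)+4^{-k}\Gamma. \tag{3.7}
$$

*If moreover $z\preceq2^{7k}x$ for all $z\in\mathcal P$ with $g(z)\le2\Gamma$, then a success satisfies $g(y)\le\Gamma/2$.*

Section 5 contains the proof.

**Procedure CENTER.** Set $x=\bar x$ and $\Gamma=rA$, and call LOCAL$(x,\Gamma)$ repeatedly.

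- After a success, replace $x$ by $y$ and halve $\Gamma$.
- After an escape, replace $x$ by $x+(y-x)/(4\hat\nu)$.

Output $x$ after $k$ successes. Give up after $4\hat\nu k+1$ escapes.

**Lemma 3.3.** *Assume (3.2). For every $\hat\nu$, both hypotheses of Lemma 3.2 hold in each call of LOCAL, and any output of CENTER is $\mu$-central. If a $\nu$-potential covers $2^{-6k-4}\bar x$ and $\hat\nu\ge\nu$, then CENTER does not give up.*

Section 6 contains the proof.

**Theorem 3.4 (Centering).** *Let $\bar x$, $\mu$ and $A\ge2$ be given and satisfy (3.2). Suppose that some $\nu$-potential covers $(128rA^2)^{-7}\bar x$. Then a $\mu$-central point can be computed in an expected number of $O(\nu^{5/2}\ln^5(rA))$ Newton steps, without knowledge of the potential or of $\nu$. With Rule S the bound is deterministic.*

*Proof.* Since $2^k\le128rA^2$, the potential covers $2^{-6k-4}\bar x$. By (6.1) below, it also covers $x/16$ for each reference point $x$.

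Suppose that $\hat\nu\ge\nu$. CENTER makes $O(\hat\nu k)$ calls of LOCAL. By Lemmas 3.1–3.3 it produces a $\mu$-central point within $N(\hat\nu)=C\hat\nu^{5/2}k^5$ steps in expectation, where $C$ is an absolute constant. With Rule S it always does so within this number of steps.

Now run CENTER with $\hat\nu=1,2,4,\dots$, abandoning each run after $8N(\hat\nu)$ steps, until one run produces an output. By Lemma 3.3 this output is correct. By Markov's inequality, each run with $\hat\nu\ge\nu$ fails with probability at most $1/8$. As $2^{5/2}<8$, the expected total cost is $O(N(\nu))$. □

**Theorem 3.5 (Weights and Barriers).** *Let (1.1), a number $\mu_0$ satisfying (1.2), and $\epsilon\in(0,1)$ be given. Suppose that $\mathcal P$ admits a $\nu$-self-concordant barrier or, more generally, that some $\nu$-potential covers $\epsilon A_0^{-60}x_0$. Then a strictly feasible pair $(x,s)$ with $\langle x;s\rangle\le\epsilon\langle x_0;s_0\rangle$ can be computed in an expected number of*

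$$
O\big(\nu^{5/2}(\ln^5A_0+\ln^4r\,\ln(1/\epsilon))\big)
$$

*Newton steps in exact real arithmetic. The algorithm uses neither the potential nor $\nu$. For semidefinite programming it is deterministic.*

*Proof.* Any two strictly feasible pairs satisfy

$$
\langle x;s'\rangle+\langle x';s\rangle=\langle x;s\rangle+\langle x';s'\rangle. \tag{3.8}
$$

Apply this to $(x_0,s_0)$ and $(x_{\mu_0},s_{\mu_0})$. By (1.2) and (2.1),

$$
\sum_i\lambda_i(x_0;x_{\mu_0})+\sum_i\lambda_i(x_{\mu_0};x_0)\le A_0.
$$

Hence (3.2) holds for $\bar x=x_0$, $\mu=\mu_0$ and $A=A_0$. Applied to two points of the central path, (3.8) gives

$$
x_\mu\preceq r(1+\mu/\mu')\,x_{\mu'},\qquad x_{\mu'}\preceq2r\,x_\mu\qquad(\mu'\le\mu). \tag{3.9}
$$

Thus a $\mu$-central point satisfies (3.2) for the parameter $\mu/r$ with $A=3r^2$.

We use Theorem 3.4 once with $A=A_0$. We then use it repeatedly with $A=3r^2$, dividing $\mu$ by $r$ each time, until $\mu\le\epsilon\mu_0/2$. This takes $\lceil\ln(2/\epsilon)/\ln r\rceil$ further rounds and gives the stated count.

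We must check the covering hypothesis in each round. Recall that $A_0\ge2r\ge4$. In the first round $128rA^2\le A_0^6$, which suffices. In later rounds $128rA^2\le A_0^8$, and by (3.9) the starting point satisfies

$$
\bar x\succeq\frac{\epsilon}{6rA_0}\,x_0\succeq\epsilon A_0^{-3}x_0.
$$

Hence $(128rA^2)^{-7}\bar x\succeq\epsilon A_0^{-60}x_0$, as required.

Finally, let $x$ be the last $\mu$-central point. Let $n\in L$ be the ordinary Newton direction of $\phi$ at $x$, and put $\lambda^2=F''(x)[n,n]$. A damped Newton step decreases $\phi$ by at least $\lambda-\ln(1+\lambda)$ [15], so $\lambda<1$. The point $s=-\mu(F'(x)+F''(x)n)$ lies in $L^\perp+s_0$. For $y\in\bar K$, the Cauchy–Schwarz inequality and (2.1) give

$$
\Big|\langle y;s\rangle/\mu-\sum_i\lambda_i(y;x)\Big|\le\lambda\sum_i\lambda_i(y;x).
$$

Therefore $s\in K^\sharp$ and $\langle x;s\rangle\le2r\mu\le\epsilon r\mu_0\le\epsilon\langle x_0;s_0\rangle$. □

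When $K$ is symmetric, the theorem applies equally to $(D)$. Interleaving the two runs gives the bound with the smaller of the primal and dual barrier parameters.

## 4 Proof of Lemma 3.1

*Proof.* Consider Rule R first. Divide the corrections into *cycles*, each starting at $v=0$ and ending with the next reset or when the corrections cease. By Lemma 2.4, the length $\tau$ of a cycle has conditional expectation at most $T=16\nu/\delta^2$, given the past.

A correction uses a step $d=\delta h/|h|_x$ with $M[d]<\delta^2/\rho$. Applying (2.3) to $G_x$ at the points $x\pm v\succeq x/2$, we obtain

$$
\tfrac12\big(U(v+d)+U(v-d)\big)\le U(v)+U''(v)[d,d]\le\Big(1+\frac{8k^2\delta^2}\rho\Big)U(v).
$$

Let $n=\lfloor4T\rfloor$, and let $v^*$ be the position after $\min\{\tau,n\}$ steps, before any reset. Since $U(0)=2r$,

$$
\mathbb E\,U(v^*)\le2r\exp(512\nu k^2/\rho)\le4r\le2^k/4.
$$

By Markov's inequality, each of the events $U(v^*)>2^k$ and $\tau>n$ has probability at most $1/4$. A reset requires one of them. Hence the expected number of cycles is at most two, and the expected number of corrections is at most $2T$.

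Now consider Rule S, and suppose that $\rho$ corrections take place. Normalize their vectors $h_1,\dots,h_\rho$ so that $\|H_j\|=1$. The Golden–Thompson inequality and the bound $e^{H_j^2}\preceq I+2H_j^2$ show that each correction multiplies $\operatorname{tr}e^Z$ by at most $1+2/\rho$. Therefore

$$
\Big\|\sum_jH_j^2\Big\|\le\ln r+2\le k.
$$

For independent fair signs $\varepsilon_j$, the matrix Rademacher inequality [21, Theorem 4.1] states that

$$
\Pr\Big(\Big\|\sum_j\varepsilon_jH_j\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\|\sum_jH_j^2\|}\Big).
$$

Take $t=2k$. By Lévy's maximal inequality, the probability that some partial sum has norm above $2k$ is at most $4re^{-2k}\le1/2$.

Consider the walk with steps $\varepsilon_jh_j/(4k)$, stopped as soon as $|v|_x>1/2$. With probability at least $1/2$ it takes all $\rho$ steps. Lemma 2.4 then gives $\rho/2\le256\nu k^2$, which contradicts (3.4). □

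## 5 Proof of Lemma 3.2

*Proof.* We have $f(x)=\phi(x)+4^{-k}\Gamma/8$. Any $y\in\mathcal P$ with $f(y)\le f(x)$ therefore satisfies

$$
g(y)+\omega G_x(y)\le g(x)+4^{-k}\Gamma/8\le2\Gamma. \tag{5.1}
$$

In particular $G_x(y)\le16r4^k\le8^k$, so $y\succeq x/8$. Thus (3.7) holds as long as $f$ does not increase.

We next show that a step of type (c) decreases $f$ by at least $\Delta$. Let $t=\min\{1,\delta/|h|_x\}$. By (2.3) and the convexity of $q$,

$$
f(y+th)-f(y)\le q(th)\le t\,q(h).
$$

If $t=1$, the right-hand side is at most $-\Delta$, because (a) did not apply. If $t<1$, then $M[h]\ge|h|_x^2/\rho$, because (b) did not apply. Since $h$ minimizes $q$,

$$
q(h)=-f''(y)[h,h]-\frac{\rho\Delta}{\delta^2}M[h]\le-\frac{\Delta|h|_x^2}{\delta^2}=-\frac\Delta{t^2},
$$

and again $t\,q(h)\le-\Delta$. By induction, all iterates satisfy (5.1) and (3.7).

Now consider a step of type (a). Let $z\in\mathcal P$ with $|z-y|_x\le2\Lambda$, and put $d=\sigma(z-y)$. Then $|d|_x\le\delta/\sqrt\rho$. By (2.3) and the convexity of $f$,

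$$
f'(y)[d]+\tfrac14f''(y)[d,d]\le f(y+d)-f(y)\le\sigma\big(f(z)-f(y)\big).
$$

Together with (3.5) this yields

$$
-\Delta<q(d/4)\le\frac\sigma4\big(f(z)-f(y)\big)+\frac\Delta{16}.
$$

Consequently,

$$
f(y)-f(z)\le8\Delta/\sigma\qquad(z\in\mathcal P,\ |z-y|_x\le2\Lambda). \tag{5.2}
$$

Let $\mathcal B=\{z\in\mathcal P:|z-x|_x\le\Lambda\}$. All iterates other than an escape lie in $\mathcal B$. Whenever a value of $\Delta$ comes into use, we have

$$
f(y)-\inf_{\mathcal B}f\le16\Delta/\sigma.
$$

For the first value this follows from (5.1), and for later values from (5.2). Each value of $\Delta$ thus sees at most $16/\sigma+1$ steps of type (c) and one of type (a). There are at most $7k+5$ values, and $1/\sigma=O(\hat\nu^{3/2}k^3)$. This proves the step count.

Finally, suppose that $y$ is a success, and put $z=(3x_\mu+x)/4$. Then $g(z)\le5\Gamma/16$ by convexity, and $\omega G_x(z)\le\Gamma/8$ because $z\succeq x/4$. By hypothesis, $0\preceq y,z\preceq2^{7k}x$, so $|z-y|_x\le2^{7k}$. Applying (5.2) to the point $y+2^{-7k}(z-y)$ and using convexity, we get

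$$
f(y)-f(z)\le2^{7k}\cdot8\Delta/\sigma\le\Gamma/16.
$$

It follows that $g(y)\le f(y)-\phi(x_\mu)\le\big(\frac5{16}+\frac18+\frac1{16}\big)\Gamma=\Gamma/2$. □

## 6 Proof of Lemma 3.3

*Proof.* Put $\theta=1/(4\hat\nu)$. The number $b$ of escapes satisfies $b\theta\le k+1/4$ at all times. We show by induction that every reference point satisfies

$$
g(x)\le(1+b'\theta4^{-k})\,\Gamma\le5\Gamma/4,\qquad x\succeq2^{-6k}\bar x, \tag{6.1}
$$

where $b'$ counts the escapes since $\Gamma$ was last set. By (3.3) this holds initially.

Assume (6.1). If $g(z)\le2\Gamma$, then (3.3) gives $z\preceq2^k\bar x\preceq2^{7k}x$. Thus both hypotheses of Lemma 3.2 hold in the next call.

After a success, the first part of (6.1) holds with $b'=0$ and the halved value of $\Gamma$. After an escape, it follows from (3.7) and the convexity of $g$.

For the second part, note that the new reference point dominates $x/8$ after a success and $(1-\theta)x$ after an escape. There are at most $k$ successes, and $(1-\theta)^b\ge e^{-4b\theta/3}\ge8^{-k}$ because $\theta\le1/4$. This completes the induction. After $k$ successes we have $g(x)\le2^{-k}rA\le1/64$, so any output is $\mu$-central.

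Now let $\Psi$ be a $\nu$-potential that covers $2^{-6k-4}\bar x$, and let $\hat\nu\ge\nu$. By (6.1), $\Psi$ covers $x/16$ for each reference point $x$. By (3.7) and Lemma 2.5 i) and ii), a success increases $\Psi(x)$ by at most $3\nu$, and an escape decreases it by at least one. By (3.3), all reference points satisfy $x\preceq5rA^2\bar x$. Lemma 2.5 iii) therefore gives

$$
\Psi(\bar x)-\nu\ln(10rA^2+1)\le\Psi(x)\le\Psi(\bar x)+3\nu k-b.
$$

Hence $b\le4\nu k\le4\hat\nu k$, and CENTER does not give up. □
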